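# Bayes-Optimal Link Prediction with Relational Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Architectures for link prediction are usually compared by what they can distinguish. We ask when they can predict as well as the data allow. The data form an arbitrary exchangeable relational hypergraph of arity $k$ on $n$ nodes, and each fact is observed with probability $p$. We assume no smoothness, rank or block structure. We construct one family of higher-order message passing networks that converges to the Bayes-optimal predictor on every such distribution when $p\ge n^{-k/(2^k-2)+\varepsilon}$. The exponent is sharp: when $p\le n^{-k/(2^k-2)-\varepsilon}$, there is an almost perfectly predictable distribution on which no predictor of degree at most $n^{\varepsilon/(2k)}$ beats a constant guess. Our networks use $2k-1$ node variables, which is also optimal for networks with mean aggregation. As a consequence of the same methods, conditional message passing with normalised aggregation is Bayes-optimal on all exchangeable knowledge graphs, but can fail completely at every arity $k\ge3$.

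## 1 Introduction

A relational hypergraph stores facts such as $\mathsf{Prescribes}(\mathit{doctor},\mathit{drug},\mathit{patient})$. Whether this fact holds depends on hidden attributes of the three entities. It also depends on hidden attributes of *pairs*, such as the doctor's experience with the drug and the patient's tolerance of it. A link predictor has to recover the effect of these attributes from a small sample of the true facts.

**Motivation.** Huang et al. (2025) introduced hypergraph conditional message passing neural networks (HC-MPNNs) for this task. They characterised the nodes that these networks distinguish and gave a logic whose classifiers they capture. Such results do not say whether an architecture is *sufficient* for link prediction. They also do not quantify why higher arity is harder than arity two.

**Approach.** We assume only that the distribution of the data is unchanged by renaming entities, which is the natural symmetry for inductive prediction. This determines a best possible predictor, and we ask two questions:

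1. *How many observed facts does a network need to match this predictor?*
2. *How many nodes must it process jointly?*

**Contributions.** We answer both questions for every arity. Throughout, let
$$\kappa=\frac{k}{2^k-2}.$$

- We give a training-free family of networks of order $2k-1$ that is Bayes-optimal on every exchangeable distribution, from about $n^{k-\kappa+\varepsilon}$ facts (Section 4).
- We prove matching lower bounds on the number of facts, for all low-degree predictors, and on the order. With unlimited computation the threshold is $n^{k-1}$ facts, so a polynomial gap opens exactly when $k\ge3$ (Section 5).
- We show that normalised HC-MPNNs can be Bayes-optimal on all exchangeable distributions if and only if $k=2$ (Section 6).

| Arity | Facts, unlimited computation | Facts, low-degree predictors | Order |
|---|---|---|---|
| $2$ | $n$ | $n$ | $3$ |
| $3$ | $n^2$ | $n^{5/2}$ | $5$ |
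| $4$ | $n^3$ | $n^{26/7}$ | $7$ |
| $k$ | $n^{k-1}$ | $n^{k-k/(2^k-2)}$ | $2k-1$ |

## 2 Related work

**Expressive power.** Conditional message passing goes back to NBFNets (Zhu et al., 2021) and was analysed by Huang et al. (2023; 2025). Jiang et al. (2026) give an expressivity hierarchy for hypergraph networks. We describe higher-order networks by terms, following Geerts and Reutter (2022). Our order lower bound eliminates aggregations in the manner of Adam-Day et al. (2024).

**Graphs.** The binary case is well understood. Chatterjee (2015) estimates every graphon consistently by spectral thresholding, and Borgs et al. (2021) treat sparse graphs. Borgs et al. (2017) and Hopkins and Steurer (2017) use long paths to cope with sparsity. Chung et al. (2024) prove guarantees for a graph neural network on graphon models. For $k=2$, our results mainly put these ideas into network form.

**Hypergraphs.** The estimators known to us for sparse data of arity $k\ge3$ attach hidden variables to single nodes only. This includes tensor completion, where about $n^{3/2}$ entries suffice for $k=3$ (Barak and Moitra, 2016; Shah and Yu, 2019), and the simple hypergraphons of Balasubramanian (2021). General exchangeable data also have hidden variables on larger sets (Kallenberg, 2005; Elek and Szegedy, 2012). To our knowledge, neither the threshold nor the required order was known for this class.

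**Techniques.** The upper bound uses the box inequality (Babai et al., 1992; Gowers, 2007), an energy argument in the style of Frieze and Kannan (1999), and shrinkage as in greedy approximation (Jones, 1992). The lower bound uses the standard parity construction from hypergraph quasirandomness and the low-degree framework of Schramm and Wein (2022). Its core, Lemma B.2, is a form of the balanced lower bound theorem. Klee and Novik (2016) proved that theorem for normal pseudomanifolds, with stacked cross-polytopes as extremal examples. Oba (2023) extended its edge bound to minimal cycles using rigidity theory. We need a facet bound for minimal cycles, and prove it directly.

## 3 Link prediction with exchangeable relational hypergraphs

**Exchangeable hypergraphs.** Fix a finite set of relations of maximum arity $k\ge2$, and a query relation $q$ of arity $k$. The nodes of a fact are distinct. A random relational hypergraph on $\mathbb N$ is *exchangeable* if its law is invariant under permutations of $\mathbb N$.

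By the Aldous–Hoover theorem (Kallenberg, 2005, Theorem 7.22), every such law arises as follows. Take independent uniform variables $\xi_S\in[0,1]$, one for each finite $S\subset\mathbb N$. The truth of $r(y)$ is a measurable function, depending only on $r$, of the variables $\xi_{\{y_i:i\in I\}}$, indexed by the sets $I$ of positions.

For a $k$-tuple $y$, let $Y(y)$ be the indicator of $q(y)$, and put
$$\xi_y=(\xi_{\{y_i:i\in I\}})_{I\subsetneq[k]},\qquad W(\xi_y)=\mathbb E[Y(y)\mid\xi_y].$$
The distribution is *node-based* if $W$ depends only on the coordinates with $|I|\le1$. This always holds when $k=2$.

**Link prediction.** We restrict the hypergraph to $[n]$ and observe each fact independently with a known probability $p=p(n)$. By symmetry, the query is $x=(1,\dots,k)$. All $k$-ary facts on the node set $[k]$ are withheld. A predictor outputs a score $S$. Its input does not involve $\xi_{[k]}$, so, writing $W$ for $W(\xi_x)$,
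$$\mathbb E(S-Y(x))^2=\mathbb E(S-W)^2+\mathbb E(W-Y(x))^2 .$$
The predictor is *Bayes-optimal* if $\mathbb E(S-W)^2\to0$ as $n\to\infty$. It is *universal* if this holds for every exchangeable distribution.

**Networks.** A network may split the data at random into a fixed number $c$ of parts. Formally, each tuple receives an independent uniform colour in $[c]$. Let $A_{r,j}(y)=c/p$ if $r(y)$ is observed and $y$ has colour $j$, and let $A_{r,j}(y)=0$ otherwise.

A *network of order $d$* is a term in $d$ reusable node variables. It is built from the inputs $A_{r,j}$ and equality indicators by two operations:

- *update*: apply a fixed continuous function to finitely many terms;
- *aggregation*: form $\frac1n\sum_{z\in[n]}\varphi$ for a variable $z$ and a term $\varphi$.

Its score is its value at $x$, computable with $O(n^d)$ operations. The network is *polynomial* if all its updates are polynomials.

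**Degree.** A predictor has *degree at most $D$* if its score is a polynomial of that degree in the indicators of the observed facts. The coefficients may depend arbitrarily on $n$, $p$, node names, independent randomness, and the set of tuples that carry some observed fact. This covers every architecture with polynomial layers and sum aggregation, of any order and width and with any weights, provided its total degree is at most $D$.

**The parity model.** Fix $0\le\eta<1/2$. Each node has an independent uniform type in $[k]$. A *cell* is a tuple whose $i$-th node has type $i$. Each $(k-1)$-set of nodes carries an independent uniform bit. The label $\lambda(y)\in\mathbb F_2$ of a cell is the sum of the bits on its $(k-1)$-subsets, flipped independently with probability $\eta$. The cell carries the fact $q(y)$ if $\lambda(y)=0$, and $\bar q(y)$ otherwise. There are no other facts.

This model is exchangeable. Given that $x$ is a cell, $W$ has squared error $\eta(1-\eta)$, while the constant $1/2$ has error $1/4$. A predictor *fails* on the model if
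$$\liminf_n\ \mathbb E\big[(S-Y(x))^2\mid x\text{ is a cell}\big]\ge1/4 .$$

## 4 Octahedral networks

For disjoint $k$-tuples $x,x'$ and $\omega\in\{0,1\}^k$, let $x^\omega$ have $i$-th entry $x'_i$ if $\omega_i=1$, and $x_i$ otherwise. These tuples are the faces of a $k$-dimensional octahedron. We call the $2^k-2$ faces other than $x$ and $x'$ *mixed*. For a bounded function $R$, define
$$(M_Rg)(\xi_x)=\mathbb E\Big[g(\xi_{x'})\prod_{\omega\text{ mixed}}R(\xi_{x^\omega})\ \Big|\ \xi_x\Big].$$
Thus $x$ receives a message from the opposite face $x'$, weighted by the faces between them. Our networks imitate the iteration
$$f\ \longleftarrow\ \pi\big((1-\theta)(f+M_R^{2t}R)\big),\qquad R=W-f, \tag{1}$$
starting from $f=0$. Here $\theta$ is small, and the polynomial $\pi$ approximately clips its argument to $[0,1]$. Each occurrence of the unknown $W$ is replaced by the observed facts of a fresh colour.

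**Theorem 4.1.** *Let $k\ge2$ and $0<\varepsilon<\kappa$. There are polynomial networks $N_1,N_2,\dots$ of order $2k-1$ and constants $C_j$ with the following property. For every exchangeable distribution there are numbers $\delta_j\to0$ such that, whenever $p\ge n^{-\kappa+\varepsilon}$,*
$$\mathbb E(N_j-W)^2\le\delta_j+C_j\,n^{-\varepsilon/2}.$$

Neither $N_j$ nor $C_j$ depends on the distribution. Letting $j$ grow slowly with $n$ therefore gives one universal predictor, of degree at most $\log n$ and using $n^{2k-1+o(1)}$ operations.

Intuitively, one message introduces $k$ new nodes and needs $2^k-2$ observed facts. Messages therefore keep spreading when $n^kp^{2^k-2}\gg1$, that is, when $p\gg n^{-\kappa}$. The proof shows that long chains of such messages suffice to reconstruct $W$ (Appendix A).

## 5 Limits of link prediction

### 5.1 The number of facts

One might hope that other patterns, or a larger order, would cope with sparser data. They do not.

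**Theorem 5.1.** *Let $k\ge2$, $\varepsilon>0$ and $p\le n^{-\kappa-\varepsilon}$. Every predictor of degree at most $n^{\varepsilon/(2k)}$ fails on the parity model.*

For the proof, we show that any minimal set of facts that is informative about the query has at least $1/\kappa$ facts per additional node. With high probability, no small set of this kind is observed (Appendix B).

The theorem also applies to fixed networks with continuous activations that read $0/1$ inputs and average over all nodes, or over all observed facts at a node. Their features stay in compact sets, so the Weierstrass theorem approximates them uniformly by predictors of constant degree.

For $k\ge3$, the obstacle is not a lack of information (Appendix C).

**Proposition 5.2.** *If $np\to\infty$, there is a universal predictor. If $np\to0$, every predictor fails on the parity model.*

### 5.2 The order

More data cannot compensate for a smaller order.

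**Theorem 5.3.** *Let $k\ge2$ and $p=1$. Every network of order at most $2k-2$ fails on the parity model.*

With so few variables, every aggregation sees labels that are independent fair coins (Appendix D).

## 6 Hypergraph conditional MPNNs

An HC-MPNN (Huang et al., 2025) treats $k-1$ query nodes, say $x_1,\dots,x_{k-1}$, as *sources*. The initial feature of a node records which source it is, if any. In each layer, every fact at $v$ sends $v$ a relation-specific message, computed from the features and positions of its other nodes. The score is decoded from the final feature of $x_k$.

We consider *normalised* HC-MPNNs. The facts at $v$ are grouped by relation, by colour, by the position of $v$, and by which sources occupy which other positions. If a group leaves $m$ positions free for non-source nodes, its messages are summed and divided by $pn^m$. The update receives all these sums. Messages, updates and the decoder are fixed continuous functions. The grouping keeps the few facts that contain a source from being averaged away.

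**Theorem 6.1.** *The following statements hold:*

1. *For each $0<\varepsilon<1$ there are normalised HC-MPNNs $H_1,H_2,\dots$ such that $\lim_j\limsup_n\mathbb E(H_j-W)^2=0$ for every node-based distribution and every $p\ge n^{-1+\varepsilon}$. For $k=2$ this covers all exchangeable distributions.*
2. *If $k\ge3$, every normalised HC-MPNN fails on the parity model, even when $p=1$.*

Conditioning thus handles hidden attributes of entities at every arity, but it can miss hidden attributes of larger sets entirely (Appendix E).

## 7 Summary, discussions, and limitations

We determined the sampling exponent at which low-degree link prediction becomes universal, and the least order of a universal network. One architecture attains both.

Theorem 5.1 is unconditional, but it concerns low-degree predictors and not all polynomial-time algorithms. Theorems 5.3 and 6.1(2) concern fixed functions with normalised aggregation, and do not cover node identifiers or unnormalised sums. The networks of Theorem 4.1 are very large, so a practical version remains to be found. Finally, we treat queries of maximum arity under uniform sampling. The exact thresholds for classes between the node-based and the general distributions are open.

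## A Proof of Theorem 4.1

We first show that iteration (1) approaches $W$. We then expand it into pattern densities that can be estimated from sparse data.

### A.1 The ideal iteration

Norms and inner products are those of $L^2(\xi_x)$. Suppose $|R|\le1$. Then $M_R$ is a contraction on $L^\infty$. The identity
$$\langle h,M_Rg\rangle=\mathbb E\Big[h(\xi_x)g(\xi_{x'})\prod_{\omega\text{ mixed}}R(\xi_{x^\omega})\Big]$$
shows that it is also a self-adjoint contraction on $L^2$. Fix $t\ge1$, and define
$$\rho(R)=\langle R,M_R^{2t}R\rangle,\qquad \mu(s)=\sup\{|\langle R,W\rangle|:|R|\le1,\ \rho(R)\le s\}.$$

**Lemma A.1.** *$\mu(s)\to0$ as $s\to0$.*

*Proof.* Call $g=\prod_{i=1}^kg_i$ a *cylinder product* if $|g_i|\le1$ and $g_i$ depends only on variables $\xi_S$ with $x_i\notin S$. Apply Cauchy–Schwarz $k$ times to $\mathbb E[Rg]$. At step $i$, condition on the variables whose index set avoids $x_i$. This removes all copies of $g_i$ and duplicates the other factors, with $x'_i$ in place of $x_i$. The result is the box inequality
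$$|\langle R,g\rangle|^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}R(\xi_{x^\omega})=\langle R,M_RR\rangle .$$
Since $\|R\|\le1$, the spectral theorem and Jensen's inequality give $\langle R,M_RR\rangle^{2t}\le\rho(R)$.

Every proper subset of $[k]$ avoids some $i$. Hence indicators of boxes in the coordinates of $\xi_x$ are cylinder products, and cylinder products span a dense subspace. Given $\gamma>0$, choose a finite combination of them within distance $\gamma$ of $W$, with coefficients $a_l$. Then $\mu(s)\le\gamma+s^{1/(2^{k+1}t)}\sum_l|a_l|$. ∎

Let $\theta=1/(j+1)$. Choose a polynomial $\pi$ that maps $[-1,2]$ into $[0,1]$ and is within $\theta^2$ of the clipping function there. A Bernstein polynomial will do. Let $f_j$ be the result of $\theta^{-2}$ steps of (1). By induction, all iterates take values in $[0,1]$.

**Lemma A.2.** *$\|W-f_j\|\to0$ as $j\to\infty$.*

*Proof.* Consider one step, from $f$ to $f^+$. Put $R=W-f$, $g=M_R^{2t}R$ and $\rho=\rho(R)\le1$. Since $0\preceq M_R^{2t}\preceq I$, we have $\|g\|^2\le\rho$, and so $\|R-g\|^2\le\|R\|^2-\rho$. Moreover,
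$$W-(1-\theta)(f+g)=(1-\theta)(R-g)+\theta W .$$
Clipping does not increase the distance to $W$. Using $\pi$ instead of clipping adds at most $2\theta^2$ to the squared distance. As $\theta\le1/2$, we obtain
$$\|W-f^+\|^2\le(1-\theta)\|R\|^2-\rho/4+2\theta\big(\mu(\rho)+\sqrt\rho\big)+3\theta^2 .$$
If $\rho\ge16\theta$, the two middle terms have a nonpositive sum. Otherwise their sum is at most $2\theta(\mu(16\theta)+4\sqrt\theta)$. In both cases,
$$\|W-f^+\|^2\le(1-\theta)\|W-f\|^2+\theta\Delta,\qquad\Delta=2\mu(16\theta)+8\sqrt\theta+3\theta .$$
Iterating gives $\|W-f_j\|^2\le e^{-1/\theta}+\Delta$, which tends to $0$ by Lemma A.1. ∎

### A.2 Patterns

A *pattern* is a set $P\subseteq V_1\times\dots\times V_k$ of cells, over disjoint finite sets $V_i$, together with a *root* cell $x\notin P$. Its *density* is
$$\tau_P(R)=\mathbb E\Big[\prod_{e\in P}R(\xi_e)\ \Big|\ \xi_x\Big].$$
For $F\subseteq P$, let $v(F)$ count the non-root nodes covered by $F$. The pattern is *$\beta$-sparse* if $v(F)\ge\beta|F|$ for all $F\subseteq P$.

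Suppose $P$ has $v$ non-root nodes, and give its cells distinct colours $c(e)$. For a map $\phi$ from its nodes to $[n]$ that sends the root to the query, let $Z_\phi=\prod_{e\in P}A_{q,c(e)}(\phi(e))$. Put $\hat\tau_P=n^{-v}\sum_\phi Z_\phi$. The sum may range over all such maps, or over any fixed subset containing the injective ones.

**Lemma A.3.** *Let $0<\gamma\le1$. If $P$ is $\beta$-sparse and $p\ge n^{-\beta+\gamma}$, then $\mathbb E(\hat\tau_P-\tau_P(W))^2=O(n^{-\gamma})$. The constant depends only on $P$ and $c$.*

*Proof.* Condition on all variables $\xi_S$, and hence on the true hypergraph. For two maps $\phi,\psi$, let $F=\{e:\phi(e)=\psi(e)\}$. The product $Z_\phi Z_\psi$ is zero if it requires one tuple to have two colours. Otherwise it involves $2|P|-|F|$ distinct tuples, which are observed and coloured independently. So the covariance of $Z_\phi$ and $Z_\psi$ is at most $(c/p)^{|F|}$, and it is at most $0$ when $F=\emptyset$. At most $n^{2v-v(F)}$ pairs of maps agree on $F$. The conditional variance of $\hat\tau_P$ is therefore at most
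$$\sum_{\emptyset\ne F\subseteq P}(c/p)^{|F|}n^{-v(F)}\le\sum_{\emptyset\ne F\subseteq P}(cn^{-\gamma})^{|F|}=O(n^{-\gamma}).$$

The conditional mean $m_\phi$ of $Z_\phi$ lies in $[0,1]$. For injective $\phi$ it equals $\prod_eY(\phi(e))$, because no $\phi(e)$ is withheld. These tuples have distinct node sets, so $\mathbb E[m_\phi\mid\xi_x]=\tau_P(W)$. If two injective maps have disjoint non-root images, then $m_\phi$ and $m_\psi$ are independent given $\xi_x$. All but an $O(1/n)$ fraction of pairs are of this kind. Hence $n^{-v}\sum_\phi m_\phi$ has mean squared distance $O(1/n)$ from $\tau_P(W)$. ∎

The *chain* $K_T$ is built on disjoint tuples $x^0,\dots,x^T$ and has root $x^0$. Its $i$-th *layer*, for $1\le i\le T$, consists of the mixed faces between $x^{i-1}$ and $x^i$. Its cells are those of the $T$ layers together with $x^T$. Integrating out the tuples from last to first gives $\tau_{K_T}(R)=M_R^TR$.

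**Lemma A.4.** *Every $F\subseteq K_T$ satisfies $|F|\le\big(\frac1\kappa+\frac1{kT}\big)v(F)$.*

*Proof.* Let $F$ cover $a_i$ nodes of $x^i$, so that $v(F)=\sum_{i\ge1}a_i$. A cell of layer $i$ is determined by the nonempty proper subset of $x^i$ that it uses. So $F$ has at most $2^{a_i}-1$ cells there if $a_i<k$, and at most $2^k-2$ if $a_i=k$. For $1\le a<k$,
$$\frac{2^a-1}{a}\le\frac{2^{k-1}-1}{k-1}\le\frac{2^k-2}{k}.$$
Thus layer $i$ contributes at most $a_i/\kappa$ cells. This settles the case $x^T\notin F$.

Suppose $x^T\in F$, so $a_T=k$. If $a_i=k$ for all $i\ge1$, then $v(F)=kT$ and $|F|\le v(F)/\kappa+1$, as required. Otherwise take the largest $i\ge1$ with $a_i<k$. Then $a_{i+1}=k$, but $F$ misses a cell of layer $i+1$. This saving pays for $x^T$. ∎

### A.3 The networks

Choose $t$ so that $K_{2t}$ is $\beta$-sparse for $\beta=\kappa-\varepsilon/2$. The *admissible* patterns are generated by three rules:

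1. The empty pattern is admissible.
2. Two admissible patterns may be glued along their roots.
3. Any cells of $K_{2t}$ may be replaced by admissible patterns rooted at those cells, with fresh non-root nodes.

Admissible patterns are $\beta$-sparse. Indeed, a set of cells splits among the constituent patterns, and their sets of non-root nodes are disjoint.

Gluing multiplies densities. Replacing a cell $e$ by $Q$ replaces the factor $W(\xi_e)$ by $\tau_Q(W)(\xi_e)$. Both statements hold because variables whose index sets contain fresh nodes of different copies are independent.

Suppose $f$ is a linear combination of admissible densities. Then so is $\tau_{K_{2t}}(W-f)$, by expanding the product over cells. So is any polynomial in these two functions. It follows that
$$f_j=\sum_Pa_P\,\tau_P(W)$$
for finitely many admissible patterns. Neither the patterns nor the coefficients depend on $W$. Take $c\ge\max_P|P|$ and define $N_j=\sum_Pa_P\hat\tau_P$, summing over all maps. Lemma A.3 with $\gamma=\varepsilon/2$ gives the stated bound with $\delta_j=2\|W-f_j\|^2$, and $\delta_j\to0$ by Lemma A.2.

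It remains to write $\hat\tau_P$ with $2k-1$ variables. Gluing is a product of terms. A chain is evaluated layer by layer, through expressions $n^{-k}\sum_{x'}\prod_{\omega\ne0}\varphi_\omega(x^\omega)$. Here each $\varphi_\omega$ is an input or an earlier term with $k$ free variables. This expression equals
$$\frac1{n^{k-1}}\sum_{x_2',\dots,x_k'}\Big(\prod_{\omega\ne0,\ \omega_1=0}\varphi_\omega(x^\omega)\Big)\Big(\frac1n\sum_{x_1'}\prod_{\omega_1=1}\varphi_\omega(x^\omega)\Big).$$
The second bracket does not mention $x_1$, so $x_1'$ can reuse that variable. Each $\varphi_\omega$ is inserted after permuting variable names. Thus $2k-1$ variables suffice, and all updates are polynomial. ∎

## B Proof of Theorem 5.1

### B.1 An extremal bound

Consider cells in $V_1\times\dots\times V_k$, where the $V_i$ are disjoint. A *ridge* is a cell with one coordinate deleted. We view finite sets of cells as vectors over $\mathbb F_2$. The *boundary* $\partial C$ is the set of ridges that lie in an odd number of cells of $C$. We call $C$ a *cycle* if $\partial C=\emptyset$. For $a\in V_1$, the *link* is $L_a=\{y:(a,y)\in C\}$. Then
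$$\partial C=\Big(\sum_aL_a\Big)\ \sqcup\ \bigsqcup_a\big(\{a\}\times\partial L_a\big). \tag{2}$$

**Lemma B.1.** *A nonempty cycle has at least $2^k$ cells.*

*Proof.* For $k=1$, cycles are the sets of even size. For $k>1$, the links are cycles that sum to zero, by (2). At least two are nonempty, and induction applies. ∎

Let $O$ be a set of *old* nodes. A cell or ridge is *old* if all its nodes are old, and *new* otherwise. An *$O$-cycle* is a set of new cells whose boundary contains only old ridges. An *$O$-ear* is a minimal nonempty $O$-cycle whose boundary is nonempty. The $O$-cycles form a vector space, so each is a disjoint union of minimal ones. Hence every $O$-cycle with nonempty boundary contains an $O$-ear.

**Lemma B.2.** *For $k\ge2$, an $O$-ear with $u$ new nodes has at least $1+u/\kappa$ cells.*

*Proof.* Define weight vectors $w^{(2)}=(1,1)$ and $w^{(k)}=(2,\,2w^{(k-1)})$. The entries of $w^{(k)}$ sum to $2^k-2$. Let the ear $C$ have $u_i$ new nodes in $V_i$. We prove, by induction on $k$ and for all $O$, that
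$$|C|\ge1+\sum_iw^{(k)}_iu_i. \tag{3}$$
Averaging (3) over the $k$ cyclic shifts of the coordinates gives the lemma.

For $k=2$, cells are edges and ridges are nodes. After contracting $O$ to one vertex, an ear becomes a simple cycle through that vertex. So it has $u_1+u_2+1$ edges.

Let $k\ge3$. Let $A$ be the set of first coordinates used by $C$, consisting of $u_1$ new and $o$ old nodes. Let $\tilde L_a$ be the set of new cells of $L_a$. By (2):

- $\sum_a\tilde L_a=0$;
- each $\partial L_a$ contains only old ridges, so each $\tilde L_a$ is an $O$-cycle;
- $\partial L_a=\emptyset$ when $a$ is new.

Put $B=\bigcup_a\tilde L_a$, and let $b$ count the cells $(a,y)\in C$ with $y$ old. Each cell of $B$ lies in at least two links, so
$$|C|\ge2|B|+b. \tag{4}$$
Let $\partial_O$ be the linear map that sends a subset of $B$ to the new ridges in its boundary. Then $|B|$ is the nullity of $\partial_O$ plus its rank. We bound both.

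*The nullity is at least $u_1+o-1$.* Each $\tilde L_a$ lies in the kernel. Suppose $\sum_{a\in A'}\tilde L_a=0$ for a nonempty $A'\subseteq A$. By (2), the cells of $C$ with first coordinate in $A'$ form an $O$-cycle. Minimality gives $A'=A$. So the $\tilde L_a$ span a space of dimension $|A|-1$.

*The rank is at least $\sum_{i\ge2}w^{(k-1)}_{i-1}u_i$.* Start with $O_0=O$. While $B$ has a cell that is new for $O_j$, choose an $O_j$-ear $E_j\subseteq B$, and add its nodes to $O_j$ to obtain $O_{j+1}$.

To see that $E_j$ exists, let $L_a^j\subseteq B$ consist of the cells of $L_a$ that are new for $O_j$. These sets are $O_j$-cycles and sum to zero. If all of them were cycles, then $\bigcup_a\{a\}\times L_a^j$ would be a nonempty cycle inside $C$, by (2). It would equal $C$ by minimality, contradicting $\partial C\ne\emptyset$. So some $L_a^j$ has nonempty boundary and contains an $O_j$-ear.

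The sets $E_j$ are disjoint. Delete one cell from each. We claim that the remaining cells have independent images under $\partial_O$. In a dependency, take the largest $j$ involved. Cells of earlier ears are old for $O_j$. The cells taken from $E_j$ would therefore form a nonempty $O_j$-cycle strictly inside $E_j$, which is impossible.

The rank is thus at least $\sum_j(|E_j|-1)$. Every new node of $C$ outside $V_1$ lies in a cell of $B$, so it is added at exactly one step. Applying (3) in arity $k-1$ to each $E_j$ gives the rank bound.

Substituting both bounds into (4) yields
$$|C|\ge\sum_iw_i^{(k)}u_i+2o-2+b .$$
It remains to show $2o+b\ge3$, which is clear if $o\ge2$.

Suppose $o=1$ and $b=0$. Then the links sum to zero. The link of the old node is the sum of the other links, which are cycles, so it is a cycle too. Now (2) gives $\partial C=\emptyset$, a contradiction.

Suppose $o=0$. Then $\partial C=\sum_aL_a$ is a nonempty cycle of old cells of arity $k-1$. Lemma B.1 gives $b\ge2^{k-1}\ge4$. This proves (3). ∎

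### B.2 Low-degree predictors

Let $D=n^{\varepsilon/(2k)}$. Condition on node types for which $x$ is a cell, and let $O=[k]$. Let $\Omega$ be the set of cells that carry an observed fact. Every cell carries exactly one true fact. So $\Omega$ contains each cell other than $x$ independently with probability $p$, and it is independent of the labels.

By Lemma B.2, an $O$-ear with $m\le D$ cells has at most $\kappa m\le D$ new nodes. There are at most $n^{\kappa m}$ choices for these nodes, and then at most $(D+k)^{km}$ choices for the cells. The probability that $\Omega$ contains such an ear is at most
$$\sum_{m\ge1}\big(n^\kappa(D+k)^kp\big)^m=O(n^{-\varepsilon/2}).$$

Fix an $\Omega$ with no such ear, and fix the predictor's randomness. The score is now a linear combination of the characters $\chi_C=(-1)^{\sum_{e\in C}\lambda(e)}$, for $C\subseteq\Omega$ with $|C|\le D$. For any set $C$ of cells, a ridge in $\partial C$ contributes an independent fair sign to $\chi_C$. Hence
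$$\mathbb E\chi_C=0\quad\text{unless $C$ is a cycle.} \tag{5}$$
If $\chi_C$ were correlated with $\chi_{\{x\}}$, then $\partial C=\partial\{x\}$. So $C$ would be an $O$-cycle with nonempty boundary, and would contain an ear. This was excluded.

The score is therefore uncorrelated with the fair coin $Y(x)$, and its conditional squared error is at least $1/4$. Averaging over $\Omega$ proves the theorem. ∎

## C Proof of Proposition 5.2

Suppose $np\to0$. With probability at least $1-np$, no observed fact contains all of $x_1,\dots,x_{k-1}$. The bit on this set then makes $\lambda(x)$ a fair coin independent of the input.

Suppose $np\to\infty$. By subsampling we may also assume $p\to0$. Withholding then changes the input with probability $o(1)$, so we may ignore it for a bounded predictor. Let $\mathcal F$ consist of the functions
$$f(y)=h\big(g_1(y_{-1}),\dots,g_k(y_{-k})\big),$$
where $y_{-i}$ omits coordinate $i$, $g_i:[n]^{k-1}\to[J]$, and $h:[J]^k\to\{0,1/J,\dots,1\}$. Let $J\to\infty$ so slowly that $\log|\mathcal F|=o(pn^k)$. Let $A(y)$ indicate that $q(y)$ is observed. Choose $\hat f\in\mathcal F$ to minimise
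$$\sum_y\big(f(y)^2-2f(y)A(y)/p\big),$$
breaking ties uniformly at random.

Condition on all $\xi_S$ with $|S|<k$. Then $\sum_yf(y)A(y)$ is a sum of independent terms in $[0,k!]$, one per node set, with mean $p\sum_yf(y)W(\xi_y)$. By the Chernoff bound and a union bound, with probability $1-o(1)$ the objective equals
$$\sum_y(f(y)-W(\xi_y))^2-\sum_yW(\xi_y)^2+o(n^k)$$
uniformly over $\mathcal F$. The function $W$ is an $L^2$-limit of step functions on grids. After rounding its values, each such step function induces a member of $\mathcal F$ for large $J$. So the expected average squared error of $\hat f$ tends to $0$. By exchangeability, this equals its expected squared error at $x$. ∎

## D Proof of Theorem 5.3

Condition on $x$ being a cell. The *atomic type* of a tuple records its equalities, its node types, and the observed facts on its nodes with their colours. We claim that every term $\varphi$ of order at most $2k-2$ has a function $g_\varphi$ on atomic types such that
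$$\max_z|\varphi(z)-g_\varphi(\text{atomic type of }z)|\to0\quad\text{in probability}.$$
Here $z$ ranges over assignments to the free variables. The claim holds for inputs. Continuous updates preserve it, since there are finitely many atomic types.

Consider an aggregation $\frac1n\sum_y\varphi(z,y)$. The tuple $z$ has at most $2k-3$ nodes. Let $y$ lie outside $z$ and $x$, and let it have type $i$. Some type $l\ne i$ occurs on at most one node of $z$.

If it does not occur, no cell on $z\cup\{y\}$ contains $y$. If it occurs once, delete coordinate $l$ from any such cell. The resulting ridge contains $y$ and lies in no other cell on $z\cup\{y\}$. The bits on these ridges make the labels of the cells through $y$ independent fair coins. They are also independent across different $y$, and of the facts on $z$.

Thus, given the atomic type of $z$, the atomic types of the pairs $(z,y)$ are independent and identically distributed, with a law determined by that type. By Hoeffding's inequality and a union bound over $z$, their frequencies converge uniformly. The boundedly many excluded nodes contribute $o(1)$. This proves the claim.

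The atomic type of $x$ is deterministic, because its fact is withheld. The score is bounded and converges in probability to a constant. Since $Y(x)$ is a fair coin, the network fails. ∎

## E Proof of Theorem 6.1

**Item (1).** Fix $\xi_\emptyset$ and the variables of the nodes $x_1,\dots,x_{k-2}$. As a function of its last two node variables, $W$ is the kernel of a Hilbert–Schmidt operator $U$ of norm at most $1$. For any $t\ge1$, put
$$U_j=\big(I-(I-(UU^*)^t)^j\big)U .$$
If $U$ has singular values $\sigma_i$, then $\|U-U_j\|_{\mathrm{HS}}^2=\sum_i\sigma_i^2(1-\sigma_i^{2t})^{2j}\to0$. By dominated convergence, the kernels of $U_j$ converge to $W$ in $L^2$.

The operator $U_j$ is a fixed linear combination of the operators $(UU^*)^sU$ with $s\ge t$. The kernel of $(UU^*)^sU$ is $\tau_{P_\ell}(W)$, where $\ell=2s+1$. Here $P_\ell$ is a path of $\ell$ edges from $x_{k-1}$ to $x_k$, with $x_1,\dots,x_{k-2}$ added to every edge.

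A proper subset $F\subset P_\ell$ has $v(F)\ge|F|$, and $v(P_\ell)=\ell-1$. So $P_\ell$ is $(1-1/\ell)$-sparse. For $t\ge1/\varepsilon$, Lemma A.3 gives $\hat\tau_{P_\ell}\to\tau_{P_\ell}(W)$ in mean square.

A normalised HC-MPNN computes these estimates, summed over the maps whose non-root images avoid the sources. Layer 1 stores $A_{q,1}(x_1,\dots,x_{k-1},v)$ at $v$. Layer $i\ge2$ uses the $q$-facts of colour $i$ that begin with $x_1,\dots,x_{k-2}$, with $v$ in position $k$ for odd $i$ and in position $k-1$ for even $i$. Each such fact sends $c$ times the value that layer $i-1$ stored at its free node. After an odd layer $\ell$, the node $x_k$ holds $\hat\tau_{P_\ell}$. We keep these values in separate coordinates and decode by the linear combination defining $U_j$.

**Item (2).** Condition on $x$ being a cell. The *state* $s(v)$ records the type of $v$, which source it is (if any), and the observed fact on $(x_1,\dots,x_{k-1},v)$ with its colour (if any). We show by induction on $\ell$ that some function $g_\ell$ satisfies
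$$h_v^{(\ell)}-g_\ell(s(v))\to0\quad\text{in probability, for each fixed }v,$$
where $h_v^{(\ell)}$ is the feature after $\ell$ layers. This is clear for $\ell=0$.

Features are bounded uniformly in $n$, and the nodes outside $x$ are exchangeable. So by induction, all but a vanishing fraction of nodes have features close to $g_\ell$ of their state. The same holds for each source, whose state is deterministic. In every normalised sum we may therefore replace features by these values, with error $o(1)$ in probability.

A group with no free position contains at most the fact on $(x_1,\dots,x_{k-1},v)$. Its sum is determined by $s(v)$.

Now take a group with $m\ge1$ free positions. Discard the $O(n^{m-1})$ fillings that repeat a node or use $v$ or a query node. The contribution of any other filling depends only on node types and on the labels and colours of at most two cells. These are the filled tuple and, if position $k$ is filled by a free node $w$, the cell $(x_1,\dots,x_{k-1},w)$.

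Two node-disjoint fillings involve disjoint sets of cells, at most four in total. Since $4<2^k$, Lemma B.1 and (5) show that their labels are independent fair coins. Given the type of $v$, the two contributions are therefore independent. Their common mean depends only on the type of $v$ and on which source it is. By Chebyshev's inequality, the normalised sum converges to this mean. Continuity of the update completes the induction.

The state of $x_k$ is deterministic, because the query fact is withheld. So the bounded score converges in probability to a constant, and the network fails. ∎
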